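# Hidden convexity in cone-convex equations: a classification of the uniformly exact relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonconvex problem can sometimes be solved by relaxing an equation $G(u)=b$ to a convex conic inequality. This is known to work for certain quadratic maps and for certain partially separable maps. The paper proves a converse. Let $G$ be defined on all of $\mathbb R^n$ and convex with respect to a closed pointed cone; no smoothness or growth is assumed. We determine when the relaxation, provided it attains its minimum, is exact for every right-hand side, every linear objective and every choice of $m$ linear side constraints. This happens precisely when, in suitable linear coordinates, $G$ is the sum of a quadratic map and a partially separable map, and a dimension condition holds that involves only the quadratic part, the blocks and the cone. For the semidefinite cone the quadratic part can be taken to be a Gram map plus a linear map. Under a coercivity assumption, we also characterize the finite families of convex functions that obey an S-lemma with a convex Lagrangian, and we apply this to nonlinear decision rules in robust optimization.

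**Keywords:** hidden convexity, exact convex relaxation, S-lemma, partially separable functions, robust optimization

**JEL classification:** C61

## 1 Introduction

In this paper we ask which systems of nonlinear equations can be replaced by convex inequalities without loss. The problems under study have the form

$$(NCP)\qquad \min_{u\in\mathbb R^n}\{c^Tu \mid G(u)=b,\ Au\le\rho\},$$

where $A$ has $m$ rows and $G:\mathbb R^n\to\mathbb R^N$ is convex with respect to a closed pointed convex cone $C$. The associated convex problem is

$$(CP)\qquad \min_{u\in\mathbb R^n}\{c^Tu \mid b-G(u)\in C,\ Au\le\rho\}.$$

Following Ben-Tal, den Hertog and Laurent [3], a feasible point of $(CP)$ with $G(u)=b$ is called an *E-solution*. An optimal E-solution solves $(NCP)$ globally.

Two basic families of maps are known to have optimal E-solutions for arbitrary linear data. The first is quadratic, with $C$ a semidefinite cone. For $xx^T-Y=0$ one side constraint is allowed, which is a form of the S-lemma ([9]), and over the complex numbers two are allowed ([2]). For $X\in\mathbb R^{r\times k}$, the equation $X^TX-Y=0$ allows $r$ constraints ([1]) and $X^TX=I$ allows $r-k$ ([11]). The second family was found in [3]. There $C$ is the nonnegative orthant and the equations read $f_j(x_{[j]})-y_j=0$, with disjoint blocks of variables $x_{[j]}$.

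Our main result says that, for relaxations of this kind which are exact for all data, there is no third mechanism. In suitable linear coordinates $u=(u_{[0]},u_{[1]},\dots,u_{[p]},z)$ one must have

$$G(u)=Q(u)+\sum_{j=1}^p f_j(u_{[j]},z)\,e_j+H(z),\tag{1}$$

where $Q$ is quadratic and $e_1,\dots,e_p$ span extreme rays of $C$. An optimal E-solution is reached without moving the shared variables $z$. Slack along $e_j$ is removed with the help of block $j$, and slack along every other extreme ray is removed by the quadratic part alone. A dimension condition, in which $f_j$ and $H$ do not appear, makes this description necessary and sufficient. The main step is a rigidity property: wherever extreme rays of $C$ accumulate, convexity forces $G$ to be quadratic in the directions that remove the slack.

Earlier work beyond the quadratic case (see the survey [13]) gives criteria in terms of image sets ([5]), sufficient conditions in terms of continuous selections of Lagrangian optimizers ([4]), and theorems of the alternative built on two quadratics ([14]). Two papers are closest to ours. Wang and Kılınç-Karzan [12] study exactness for a given quadratic program through the faces of the cone of convex multipliers and of its polar. Gissler and Hoheisel [6] ask when the conic epigraph of a map is the closed convex hull of its graph. To our knowledge, the form of the maps with exact relaxations has not been determined before. Our sufficiency argument combines the block move of [3] with face reduction as in [8] and [12]. The use of finite differences for necessity recalls the classical proof of the Darmois–Skitovich theorem ([7]).

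The classification concerns exactness that is uniform in the data. It does not cover results that depend on the objective, such as Theorems 2.5 and 2.8 of [3], or nonlinear changes of variables. The hypothesis that $G$ is defined everywhere cannot be dropped (Remark 2.2).

Section 2 contains the classification and its main special cases, which are listed in Table 1. Section 3 treats nonlinear decision rules.

## 2 Exact convex relaxations of cone-convex equations

Throughout, $C\ne\{0\}$ is a closed pointed convex cone in $\mathbb R^N$. It need not have interior points, so fixed linear equations may be included in $G$. Its dual cone $K=\{\lambda\mid\lambda^Ts\ge0\ \forall s\in C\}$ has nonempty interior. The map $G:\mathbb R^n\to\mathbb R^N$ is assumed to be *$C$-convex*, i.e., $\lambda^TG$ is convex for all $\lambda\in K$. In particular, $G$ is continuous.

**Definition 2.1.** *Let $m\ge0$. The map $G$ is $m$-exact if, for all $b,c,\rho$ and all matrices $A$ with $m$ rows, problem $(CP)$ has an optimal E-solution whenever it has an optimal solution.*

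**Assumption 1.** *$G$ is constant on no line.*

This is only a normalization. If $G$ is constant on a line, it is constant on all parallel lines, so some variable does not occur in $G$. Deleting that variable does not affect $m$-exactness: in one direction we fix it at an optimal value, and in the other we use data in which it does not occur.

### 2.1 Basic properties of cone-convex maps

If a convex function $h:\mathbb R^n\to\mathbb R$ is affine on one line with direction $w$, then $h(u+tw)-h(u)$ is independent of $u$ and linear in $t$ ([10, Theorem 8.8]). These directions form a subspace, denoted $\operatorname{lin}h$.

Call a unit vector $e$ *extreme* if it spans an extreme ray of $C$. Say that $\lambda\in K$ *exposes* $e$ if $C\cap\lambda^\perp=\mathbb R_+e$, and let $\mathcal E$ be the set of exposed unit vectors. Since $C$ has a compact base, each element of $C$ is a nonnegative combination of finitely many extreme vectors. Moreover, each extreme vector lies in the closure of $\mathcal E$. This follows from Straszewicz's theorem: the exposed points of a closed convex set are dense among its extreme points ([10, Theorem 18.6]).

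Write $\Delta_wG(u)=G(u+w)-G(u)$. By $C$-convexity, $\Delta_w^2G(u)\in C$. Hence, if $\lambda$ exposes $e$, the subspace

$$W_e:=\operatorname{lin}(\lambda^TG)=\{w\mid \Delta^2_{tw}G(u)\in\mathbb R_+e\ \ \forall u,t\}\tag{2}$$

depends only on $e$. It contains the subspace

$$L:=\bigcap_{\lambda\in K}\operatorname{lin}(\lambda^TG)=\{w\mid\Delta^2_{tw}G=0\ \ \forall t\}.$$

Let $\pi_e$ be the orthogonal projection onto $e^\perp$. If $\lambda^TG$ is affine on a convex set, then so is $\pi_eG$, because the defect in Jensen's inequality lies in $C\cap\lambda^\perp$. Therefore

$$D_e(u)w:=\pi_e\Delta_wG(u)\qquad(w\in W_e)$$

defines a linear map $D_e(u)$, which is continuous in $u$. Its kernel is

$$T_e(u):=\{w\in W_e\mid\Delta_wG(u)\in\mathbb Re\}.$$

**Lemma 2.1.** *Let Assumption 1 hold and fix $A$. Suppose that for every extreme vector $e$ and every $u$ there is $w\ne0$ with $Aw=0$ and $G(u+\mathbb Rw)\subseteq G(u)+\mathbb Re$. If $(CP)$ has an optimal solution, then it has an optimal E-solution.*

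*Proof.* Choose an optimal $u$ and a representation $b-G(u)=\sum_{i=1}^kt_ie^i$, with $t_i>0$ and $e^i$ extreme, for which $k$ is as small as possible. Suppose that $k\ge1$, and take $w$ for $e^k$ and $u$. Then $G(u+\tau w)=G(u)+\phi(\tau)e^k$, where $\phi$ is convex and $\phi(0)=0$.

The point $u+\tau w$ is feasible whenever $\phi(\tau)\le t_k$. This holds for all small $|\tau|$, so $c^Tw=0$. By Assumption 1, $\phi$ is not constant, so it is unbounded above and takes the value $t_k$. The corresponding point is optimal and its slack has $k-1$ terms, a contradiction. $\square$

Let $\lambda$ expose $e$. Call $u$ *sharp* if, for some vector $g$, the set of minimizers of $v\mapsto\lambda^TG(v)-g^Tv$ is exactly $u+W_e$.

**Lemma 2.2.** *Let $\lambda$ expose $e$.*

(i) *For every $u$ there are sharp points $v_k$ with $D_e(v_k)\to D_e(u)$.*

(ii) *Let $u$ be sharp, $T_e(u)\cap\ker A=\{0\}$ and $t>0$. For $b=G(u)+te$, $\rho=Au$ and a suitable $c$, the only optimal solution of $(CP)$ is $u$.*

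(iii) *If $G$ is $m$-exact, then $\dim T_e(u)\ge m+1$ for every $u$.*

*Proof.* Put $h=\lambda^TG$ and $W=W_e$.

(i) Take a subgradient $g$ of $h$ at $u$, and let $M$ be the set of minimizers of $h(v)-g^Tv$. Then $u\in M$ and $M+W=M$. Since $\pi_eG$ is affine on $M$, we have $D_e(v)=D_e(u)$ for all $v\in M$.

The epigraph of the restriction of $h$ to $W^\perp$ contains no line. Hence its nonempty face $\{(v,h(v))\mid v\in M\cap W^\perp\}$ contains an extreme point $(v,h(v))$, which is a limit of exposed points $(v_k,h(v_k))$. As $h$ is finite, the exposing hyperplanes are not vertical. So $v_k$ is the unique minimizer over $W^\perp$ of $h$ minus a linear function. Subtracting also the linear part of $h$ along $W$ shows that $v_k$ is sharp. Finally, $D_e(v_k)\to D_e(v)=D_e(u)$.

(ii) Take $g$ from the definition of sharpness and set $c=-g-A^T\mathbf 1$, where $\mathbf 1$ is the all-ones vector. The point $u$ is feasible. Any feasible $v$ satisfies $h(v)\le\lambda^Tb=h(u)$, so

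$$g^T(v-u)\le h(v)-h(u)\le0,\qquad A(v-u)\le0.$$

Thus $c^Tv\ge c^Tu$, and equality forces equality throughout this display. In that case $v-u\in W$ by sharpness, and $b-G(v)\in C\cap\lambda^\perp=\mathbb R_+e$. So $v-u\in T_e(u)\cap\ker A=\{0\}$.

(iii) If $u$ is sharp and $\dim T_e(u)\le m$, then some $A$ with $m$ rows satisfies the hypothesis of (ii), and the resulting instance has no optimal E-solution. So the bound holds at sharp points. It extends to all points by (i), since the dimension of the kernel cannot drop in a limit. $\square$

### 2.2 The case of a general cone

**Definition 2.2.** *A decomposition of $G$ is a representation (1) with respect to a direct sum $\mathbb R^n=U_0\oplus U_1\oplus\dots\oplus U_p\oplus Z$, where $p\ge0$, $u_{[j]}\in U_j$ and $z\in Z$. Here $e_1,\dots,e_p$ are distinct extreme vectors, $f_j$ and $H$ are continuous, and $Q$ is a polynomial map of degree at most two whose quadratic terms do not involve $u_{[1]},\dots,u_{[p]}$.*

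We construct a decomposition from the spaces $W_e$. Let $\Omega$ be the set of all limits of convergent sequences $w_k\in W_{e^k}$ in which the vectors $e^k\in\mathcal E$ are pairwise distinct, and set

$$U_0=L+\operatorname{span}\Omega.\tag{3}$$

**Lemma 2.3.** *The map $(u,w)\mapsto\Delta_wG(u)$ is a polynomial of degree at most two on $\mathbb R^n\times U_0$.*

*Proof.* Let $w=\lim w_k\in\Omega$. Difference operators commute, so (2) gives, for $k\ne l$ and all $s,t,u$,

$$\Delta^2_{sw_l}\Delta^2_{tw_k}G(u)\in\mathbb Re^k\cap\mathbb Re^l=\{0\}.$$

Write $\Delta^2_{tw_k}G=\psi e^k$, where $\psi\ge0$ is continuous. The display shows that $\psi$ is affine on each line with direction $w_l$. Being nonnegative, it is constant on each such line. Hence $\Delta_{sw_l}\Delta^2_{tw_k}G=0$. Taking $l=k+1\to\infty$ and $s=t$ gives $\Delta^3_{tw}G=0$ for all $t$. By continuity, $G$ is a polynomial of degree at most two on each line with direction $w$.

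Now let $h=\lambda^TG$ with $\lambda\in K$, and write

$$h(u+tw)=h(u)+t\beta(u)+t^2\gamma(u).$$

Given $u,u'$ and $0<\theta<1$, define $u''$ by $u=\theta u'+(1-\theta)u''$. Then

$$h(u+tw)\le\theta h(u'+tw/\theta)+(1-\theta)h(u'').$$

Dividing by $t^2$ and letting $t\to\infty$ gives $\gamma(u)\le\gamma(u')/\theta$. Letting $\theta\to1$ shows that $\gamma$ is constant. Consequently $h+t\beta$ is convex for every real $t$, so $\beta$ is affine.

Since $K$ spans $\mathbb R^N$, the map $(u,t)\mapsto\Delta_{tw}G(u)$ is a polynomial of degree at most two. The same is true for $w\in L$. Choose a basis $w^1,\dots,w^d$ of $U_0$ from $L\cup\Omega$. The lemma follows from

$$\Delta_{\sum_it_iw^i}G(u)=\sum_i\Delta_{t_iw^i}G\Big(u+\sum_{l<i}t_lw^l\Big).\qquad\square$$

**Lemma 2.4.** *Let $e$ be an isolated point of $\mathcal E$, and put $S_e=L+\sum_{e'\in\mathcal E\setminus\{e\}}W_{e'}$. Then:*

(i) *$D_e(u)$ does not depend on $u$;*

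(ii) *$\Delta_v\Delta_wG=0$ for all $w\in W_e$ and $v\in S_e$;*

(iii) *$W_e\cap S_e=L$.*

*Proof.* Let $\lambda$ expose $e$. The closure of $\mathcal E\setminus\{e\}$ is compact, omits $e$ and contains all other extreme vectors. The functional $\lambda$ is positive on it, and so is every $\lambda'\in e^\perp$ close to $\lambda$. Each such $\lambda'$ therefore exposes $e$, so that $\lambda'^T\Delta_wG$ is constant for $w\in W_e$. These $\lambda'$ span $e^\perp$, which proves (i).

By (i), $\Delta_v\Delta_wG$ takes values in $\mathbb Re$ for all $v\in\mathbb R^n$ and $w\in W_e$. Let $v\in W_{e'}$, where $\mu$ exposes $e'\ne e$. Then $\mu^T\Delta_vG$ is constant, so $\mu^T\Delta_v\Delta_wG=0$. Since $\mu^Te>0$, we get $\Delta_v\Delta_wG=0$. The same identity holds for $v\in L$. The vectors $v$ satisfying it are the periods of $\Delta_wG$ and form an additive group. This proves (ii).

If $w\in W_e\cap S_e$, then (ii) gives $\Delta^2_{tw}G=0$ for all $t$, which proves (iii). $\square$

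**Proposition 2.1.** *Only finitely many isolated points $e_1,\dots,e_p$ of $\mathcal E$ satisfy $W_{e_j}\ne L$. The map $G$ has a decomposition with these vectors, with $U_0$ given by (3), and with $W_{e_j}=L\oplus U_j$.*

*Proof.* By Lemma 2.4 (iii), the spaces $W_e/L$ for isolated $e$ are linearly independent, so only finitely many are nonzero. Choose complements $U_j$ of $L$ in $W_{e_j}$. For $j\ge1$, the subspace $S_{e_j}$ contains every $U_i$ with $i\ne j$, including $U_0$. Hence the sum $U_0+\dots+U_p$ is direct. Let $Z$ be a complement of it.

Telescoping and applying Lemma 2.4 (ii), we obtain

$$G(u)=G(z)+\sum_{j=0}^p\Delta_{u_{[j]}}G(z).$$

By Lemma 2.4 (i), this is (1) with

$$H(z)=G(z),\qquad f_j(u_{[j]},z)=e_j^T\Delta_{u_{[j]}}G(z),\qquad Q(u)=\Delta_{u_{[0]}}G(z)+\sum_{j=1}^pD_{e_j}u_{[j]}.$$

By Lemma 2.3, $Q$ has the required form. $\square$

We can now prove the main result.

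**Theorem 2.1.** *Let $G:\mathbb R^n\to\mathbb R^N$ be $C$-convex, let Assumption 1 hold, and let $m\ge0$. Then $G$ is $m$-exact if and only if it has a decomposition (1) with the following property. For every extreme vector $e$ and every $u$, there is a subspace $T$ of dimension $m+1$ such that*

$$T\subseteq\begin{cases}U_0\oplus U_j&\text{if }e=e_j,\\U_0&\text{if }e\notin\{e_1,\dots,e_p\},\end{cases}\qquad Q(u+w)-Q(u)\in\mathbb Re\quad\forall w\in T.\tag{4}$$

*Proof.* If (4) holds, then (1) gives $G(u+T)\subseteq G(u)+\mathbb Re$. For any $A$ with $m$ rows, $T\cap\ker A\ne\{0\}$. So $G$ is $m$-exact by Lemma 2.1.

Conversely, let $G$ be $m$-exact, take the decomposition of Proposition 2.1, and fix $u$. By Lemma 2.2 (iii),

$$\dim T_e(u)\ge m+1\qquad\forall e\in\mathcal E.\tag{5}$$

If $e$ is an isolated point of $\mathcal E$, let $T$ be an $(m+1)$-dimensional subspace of $T_e(u)$. It lies in $W_e$, which is $L\oplus U_j$ if $e=e_j$ and is $L$ otherwise.

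Every other extreme vector $e$ is a limit of pairwise distinct $e^k\in\mathcal E$. Choose $(m+1)$-dimensional subspaces of $T_{e^k}(u)$, and pass to a subsequence along which they converge to a subspace $T$ of the same dimension. Then $T\subseteq\Omega\subseteq U_0$, and $\Delta_wG(u)\in\mathbb Re$ for $w\in T$ by continuity.

In both cases the inclusion in (4) holds. By (1), it implies that $\Delta_wQ(u)-\Delta_wG(u)\in\mathbb Re$ for $w\in T$. This gives the second part of (4). $\square$

**Remark 2.1.** The class of maps is unchanged if Definition 2.1 only asks for equal optimal values. Indeed, the instance in Lemma 2.2 (ii) has a unique optimal solution, so its level sets are compact. The feasible set of $(NCP)$ is closed and omits that solution. Hence the value of $(NCP)$ is strictly larger, possibly $+\infty$.

**Remark 2.2.** The theorem fails on restricted domains. Take $G(X,Y)=X^{-1}-Y$ for symmetric matrices of order at least two with $X\succ0$, and let $C$ be the semidefinite cone. For $v\ne0$,

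$$G(X+tXvv^TX,\ Y+\tau vv^T)=G(X,Y)-\Big(\frac{t}{1+t\,v^TXv}+\tau\Big)vv^T.$$

Within the domain, the coefficient of $vv^T$ is unbounded above on every line through $(t,\tau)=0$. So the proof of Lemma 2.1 shows that $G$ is $1$-exact. Yet $G$ is quadratic on no segment along which $X$ varies.

#### Extension to a single right-hand side

In applications $b$ is often fixed. For analytic maps, and so for polynomials, one regular right-hand side already forces the structure.

**Theorem 2.2.** *Let $G$ be $C$-convex and real analytic. Suppose that $G(u_0)=b$ and that the Jacobian of $G$ at $u_0$ has rank $N$. If the property in Definition 2.1 holds for this $b$, then $G$ has a decomposition in which, at $u=u_0$, every extreme vector admits an $(m+1)$-dimensional subspace satisfying (4).*

*Proof.* Let $\lambda$ expose $e$. An analytic function that is affine on a segment is affine on the whole line, so every point is sharp. By the implicit function theorem there are points $u_t\to u_0$, for $t\downarrow0$, with $G(u_t)+te=b$. Lemma 2.2 (ii) gives $\dim T_e(u_t)\ge m+1$, and hence (5) holds at $u_0$. The construction of $T$ in Theorem 2.1 uses (5) only at the point in question. $\square$

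### 2.3 The case of the nonnegative orthant

**Corollary 2.1.** *Let $C=\mathbb R^N_+$, let $G_1,\dots,G_N$ be convex, and let Assumption 1 hold. Then $G$ is $m$-exact if and only if there are linear coordinates $u=(u_{[1]},\dots,u_{[N]},z)$ in which each block $u_{[j]}$ has at least $m+1$ variables and $G_j$ depends only on $(u_{[j]},z)$.*

*Proof.* For the $j$th unit vector $e$, the space $T_e(u)$ consists of the directions along which all $G_i$ with $i\ne j$ are constant. By Assumption 1, these $N$ spaces are linearly independent. Take them as the blocks and apply Lemma 2.2 (iii). The converse follows from Lemma 2.1. $\square$

Next let $G_j(x,y)=f_j(x_{[j]})-y_j$, where the blocks $x_{[j]}$ partition $x$, and let $b=0$. Consider any number of fixed constraints $\alpha_l^Tx+\beta_l^Ty\le\rho_l$. In [3] these are called *termwise parallel* if the ranks in (6) below are at most one, and this is shown to be sufficient for exactness.

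**Corollary 2.2.** *Assume that each $f_j$ is convex and affine on no line. The relaxation has an optimal E-solution, for every linear objective and every $\rho$ for which it attains its minimum, if and only if*

$$\operatorname{rank}\{(\alpha_{li}\ (i\in[j]),\ \beta_{lj})\}_l\le|[j]|\qquad\text{for all }j.\tag{6}$$

*In particular, for blocks of size one, termwise parallelism is necessary.*

*Proof.* For the $j$th unit vector $e$, the space $T_e(u)$ is the coordinate space of $(x_{[j]},y_j)$. Condition (6) says that it meets $\ker A$ nontrivially. Sufficiency follows from Lemma 2.1. Necessity follows from Lemma 2.2 (ii): sharp points exist by part (i), and $b$ is absorbed by translating $y$. $\square$

### 2.4 The case of the semidefinite cone

Let $C$ be the cone of positive semidefinite $k\times k$ matrices, with $k\ge2$. Then $C$-convexity is matrix convexity: $\xi^TG\xi$ is convex for all $\xi\in\mathbb R^k$.

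**Theorem 2.3.** *Let $G$ be matrix convex on $\mathbb R^n$ and satisfy Assumption 1. Then $G$ is $m$-exact if and only if*

$$G(u)=X(u)^TX(u)+B(u)+H(z(u)),$$

*where $X:\mathbb R^n\to\mathbb R^{r\times k}$, $B$ and $z$ are linear, $H$ is matrix convex, and for all $u$ and all nonzero $v\in\mathbb R^k$ the subspace*

$$\{w\mid z(w)=0,\ \ X(w)\in\mathbb R^rv^T,\ \ X(u)^TX(w)+X(w)^TX(u)+B(w)\in\mathbb Rvv^T\}\tag{7}$$

*has dimension at least $m+1$.*

*Proof.* Sufficiency follows from Lemma 2.1, since $\Delta_wG(u)\in\mathbb Rvv^T$ for $w$ in (7).

For necessity, note that $\mathcal E=\{vv^T\mid\|v\|=1\}$ is closed and has no isolated points. So $p=0$ in Proposition 2.1. Write $Q(u)=P(u,u)+B(u)$, with $P$ symmetric bilinear and $B$ linear. For $w\in U_0$,

$$\Delta_wG(u)=2P(u,w)+P(w,w)+B(w).$$

If $\xi^TP(w,w)\xi=0$, then $w\in\operatorname{lin}(\xi^TG\xi)$. Therefore

$$w\in U_0,\ \ \xi^TP(w,w)\xi=0\quad\Longrightarrow\quad\xi^TP(u,w)\xi=0\ \ \forall u.\tag{8}$$

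Take a basis $w^1,\dots,w^d$ of $U_0$ from $L\cup\Omega$. Passing to the limit in (2) gives $P(w^i,w^i)\in\mathbb R_+v_iv_i^T$ for some $v_i\ne0$. By (8), there are linear maps $\beta_i:\mathbb R^n\to\mathbb R^k$ with

$$\xi^TP(u,w^i)\xi=(\xi^Tv_i)(\xi^T\beta_i(u)).$$

Moreover, $\xi^TP(w^i,w^j)\xi=\kappa_{ij}(\xi^Tv_i)(\xi^Tv_j)$ for a symmetric matrix $\kappa$. If $v_i,v_j$ are not parallel, this holds because the left side vanishes on two distinct hyperplanes. If they are parallel, then $w^i$, $w^j$ and $w^i+w^j$ lie in the same space $W_e$, and it follows by polarization. Thus $\beta_i(w^j)=\kappa_{ij}v_j$.

Call $\xi$ *generic* if all $\xi^Tv_i$ are nonzero. For generic $\xi$ and $t\in\mathbb R^d$, the vector $w=\sum_it_iw^i/(\xi^Tv_i)$ satisfies

$$\xi^TP(w,w)\xi=t^T\kappa t,\qquad\xi^TP(u,w)\xi=\xi^T\sum_it_i\beta_i(u).$$

The first identity shows that $\kappa\succeq0$. So $\kappa_{ij}=\alpha_i^T\alpha_j$ for vectors $\alpha_i$ spanning some $\mathbb R^r$. By (8) and the second identity, $\sum_it_i\alpha_i=0$ implies $\sum_it_i\beta_i(u)=0$. Hence there is a unique matrix $X(u)$ with $X(u)^T\alpha_i=\beta_i(u)$ for all $i$. It is linear in $u$, and $X(w^j)=\alpha_jv_j^T$. It follows that

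$$2P(u,w)=X(u)^TX(w)+X(w)^TX(u)\qquad(w\in U_0).$$

So $G-X^TX-B$ is invariant under translation by $U_0$, and is a function $H$ of the component $z\in Z$.

For generic $\xi$, the map $w\mapsto X(w)\xi$ sends $U_0$ onto $\mathbb R^r$. Hence some linear $\sigma:Z\to U_0$ satisfies $X(z+\sigma z)\xi=0$ for all $z$. Then $\xi^TH(z)\xi=\xi^T(G-B)(z+\sigma z)\xi$ is convex. By density this holds for every $\xi$, so $H$ is matrix convex.

Finally, take $T\subseteq U_0$ from the proof of Theorem 2.1, for the ray of $vv^T$. For $w\in T$, the coefficients of $t$ and $t^2$ in $\Delta_{tw}G(u)$ both lie in $\mathbb Rvv^T$. Thus $T$ is contained in (7). $\square$

**Example 2.1.** For $G(X)=X^TX$ on $\mathbb R^{r\times k}$ with $r\ge k$, the space $T_e(X)$ is $\{av^T\mid X^Ta\in\mathbb Rv\}$. Its least dimension is $r-k+1$, so $G$ is $m$-exact precisely when $m\le r-k$. For $G(X,Y)=X^TX-Y$ the dimension is $r+1$, and the condition is $m\le r$. These are the bounds of [11] and [1].

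### 2.5 The case of lifted problems

Suppose that the objective and the $m$ constraints are affine in $(x,F(x))$, where $F:\mathbb R^n\to\mathbb R^N$ is $C$-convex. The method of [3] introduces variables $y=F(x)$ and relaxes this equation, which amounts to taking $G(x,y)=F(x)-y$. From now on, $W_e$ and decompositions refer to $F$, and $Q_2$ denotes the homogeneous quadratic part of $Q$.

**Theorem 2.4.** *Let $F$ be $C$-convex and affine on no line, and let $m\ge1$. The following are equivalent:*

(i) *$G(x,y)=F(x)-y$ is $m$-exact;*

(ii) *$\dim W_e\ge m$ for all $e\in\mathcal E$;*

(iii) *$F$ has a decomposition in which $\dim U_j\ge m$ for $j\ge1$, and every extreme ray other than those of $e_1,\dots,e_p$ contains $Q_2(W)$ for some $m$-dimensional subspace $W\subseteq U_0$.*

*Proof.* The map $G$ satisfies Assumption 1. Its space $T_e(x,y)$ consists of the pairs $(w,\eta)$ with $w\in W_e$ and $\pi_e\eta=\pi_e\Delta_wF(x)$. This space has dimension $\dim W_e+1$, so (i) implies (ii) by Lemma 2.2 (iii).

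Assume (ii) and apply Proposition 2.1 to $F$, for which $L=\{0\}$. Then $U_j=W_{e_j}$, and $e_1,\dots,e_p$ are all the isolated points of $\mathcal E$. Any other extreme vector $e$ is a limit of distinct $e^k\in\mathcal E$. Let $W\subseteq U_0$ be a subsequential limit of $m$-dimensional subspaces of $W_{e^k}$. For $w\in W$ we have $2Q_2(w)=\Delta_w^2F\in\mathbb R_+e$ by (2). This proves (iii).

Assume (iii). Given $e$, take $W$ as in (iii), or an $m$-dimensional subspace of $U_j$ if $e=e_j$. With $Q'(x)$ the Jacobian, the subspace

$$T=\{(w,\ Q'(x)w+\tau e)\mid w\in W,\ \tau\in\mathbb R\}\tag{9}$$

has dimension $m+1$ and satisfies $G((x,y)+T)\subseteq G(x,y)+\mathbb Re$. Lemma 2.1 gives (i). $\square$

For $m=1$, condition (iii) is fully explicit. It says that $U_1,\dots,U_p$ are nonzero and that $C$ is generated by $e_1,\dots,e_p$ and the values of $Q_2$ on $U_0$.

We next give a version in which no cone is prescribed.

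**Assumption 2.** *The components of $F:\mathbb R^n\to\mathbb R^N$ are convex, and their sum is strongly coercive, i.e., $\mathbf 1^TF(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$.*

Let $V$ be the span of the affine functions and the components of $F$. Put $K=\{\lambda\mid\lambda^TF\text{ is convex}\}$, and let $C$ be its dual cone. Since $\mathbf 1$ is interior to $K$ and $-\mathbf 1\notin K$, the cone $C$ is pointed and nonzero. Also, $F$ is $C$-convex and affine on no line.

**Theorem 2.5.** *Let Assumption 2 hold and let $m\ge1$. For this cone $C$, the conditions of Theorem 2.4 are equivalent to the following S-lemma:*

$(S_m)$ *If $g_0,\dots,g_m\in V$ are nowhere simultaneously negative, then some convex combination of them is a nonnegative convex function.*

*Proof.* Assume (iii), and write $g_l(x)=\hat g_l(x,F(x))$ with $\hat g_l$ affine. Suppose first that the system $\hat g_l<0$ $(l=0,\dots,m)$ has no solution in the convex set $\mathcal D=\{(x,y)\mid y-F(x)\in C\}$. By separation, some convex combination of the $\hat g_l$ is nonnegative on $\mathcal D$. Its coefficient of $y$ then lies in $K$, so the same combination of the $g_l$ is nonnegative and convex.

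It remains to show that a solution $u\in\mathcal D$ yields a solution with $y=F(x)$. As in Lemma 2.1, we remove the terms $te$ of the slack one at a time. Take $T$ from (9), and write $G(u+w)=G(u)+\phi(w)e$ for $w\in T$. If $\phi(\tau w)$ is bounded above for $\tau\ge0$, then strong coercivity forces the $x$-part of $w$ to vanish, and hence $w\in\mathbb R_+(0,e)$.

The directions in $T$ along which no $\hat g_l$ increases form a cone given by $m+1$ inequalities in dimension $m+1\ge2$. This cone contains a line or has interior points, so it contains some $w\notin\mathbb R_+(0,e)$. Moving along $w$ until $\phi=t$ removes the term $te$ and preserves the strict inequalities. This proves $(S_m)$.

Conversely, suppose that $\lambda$ exposes $e$ and $\dim W_e\le m-1$. Take a sharp point $\bar x$. Subtracting an affine function from $\lambda^TF$ gives a function $h\ge0$ whose zero set is $\bar x+W_e$. Choose vectors $s_1,\dots,s_m$ that span $W_e$ and sum to zero, and set

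$$g_0=R-\mathbf 1^TF,\qquad g_l(x)=h(x)+s_l^T(x-\bar x)-1\quad(l=1,\dots,m).\tag{10}$$

The convex function $\max_{l\ge1}g_l$ has $\bar x$ as its only minimizer, so its level sets are compact. For large $R$ we thus have $g_0\ge0$ wherever $g_1,\dots,g_m\le0$.

If a convex combination gives $g_0$ positive weight, then its coefficient of $F$ has negative inner product with $e$, so the combination is not convex. If $g_0$ has weight zero, the combination equals $-1$ at $\bar x$. Hence $(S_m)$ fails. $\square$

| Setting | Form of the exact systems | Result |
|---|---|---|
| General cone | Quadratic plus partially separable, with (4) | Theorem 2.1 |
| Orthant | $m+1$ private variables per equation | Corollary 2.1 |
| Block-separable, fixed constraints | Rank condition (6) | Corollary 2.2 |
| Semidefinite cone | $X^TX+B+H(z)$, with (7) | Theorem 2.3 |
| Lifted problems; S-lemma $(S_m)$ | Each extreme ray is served by a private block or by a quadratic subspace of dimension $m$ | Theorems 2.4 and 2.5 |

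Table 1: The characterizations of Section 2, each under the assumptions of the result cited.

## 3 Application to Robust Optimization

A motivation for [3] was the use of nonlinear decision rules in adjustable robust optimization. Let $F$ satisfy Assumption 2, and let $V$, $K$ and $C$ be as in Theorem 2.5. The uncertain vector $a$ ranges over

$$\mathcal A=\{a\in\mathbb R^n\mid\alpha_l^Ta+\beta_l^TF(a)\le\rho_l\ \ (l=1,\dots,m)\}.$$

Each adjustable variable is restricted to be a function of $a$ belonging to $V$. A linear constraint with fixed recourse then becomes

$$\gamma+\alpha_0^Ta+\beta_0^TF(a)\ge0\qquad\forall a\in\mathcal A,\tag{11}$$

where $(\gamma,\alpha_0,\beta_0)$ is affine in the nonadjustable variables and the coefficients of the rules. Constraint (11) is implied by the following convex system, in which $*$ denotes the Fenchel conjugate:

$$\nu\ge0,\qquad\lambda=\beta_0+\sum_l\nu_l\beta_l\in K,\qquad(\lambda^TF)^*\Big(-\alpha_0-\sum_l\nu_l\alpha_l\Big)+\sum_l\nu_l\rho_l\le\gamma.\tag{12}$$

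For separable $F$, this is the type of robust counterpart derived in [3].

**Theorem 3.1.** *Let Assumption 2 hold and let $m\ge1$.*

(i) *Constraint (11) is equivalent to the solvability of (12), for all data for which $\mathcal A$ is strictly feasible, if and only if $F$ satisfies condition (iii) of Theorem 2.4.*

(ii) *Let $m=1$, and let $q\in V$ be convex and strongly coercive. That condition is already necessary if the equivalence is required for all $(\gamma,\alpha_0,\beta_0)$, but only for the sets $\mathcal A=\{q\le R\}$ with $R>\min q$.*

*Proof.* (i) Let $g_0$ be the function in (11), and let $g_l\le0$ be the inequalities defining $\mathcal A$. System (12) says that $g_0+\sum_l\nu_lg_l$ is convex and nonnegative. If (11) and $(S_m)$ hold, then strict feasibility forces $g_0$ to have positive weight in the combination, and rescaling gives (12). If the conditions of Theorem 2.4 fail, then (10) provides strictly feasible data that satisfy (11) but not (12).

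(ii) Suppose that $W_e=\{0\}$ for some $e\in\mathcal E$, and take $h$ and $\bar x$ as in (10). Let $R>q(\bar x)$. Then $h+R-q$ is positive on the compact set $\mathcal A$. So, for small $\epsilon>0$,

$$g_0=h+R-q-\epsilon\big(1+\mathbf 1^T(F-F(\bar x))\big)$$

is nonnegative on $\mathcal A$. Let $\mu\in K$ be the coefficient of $F$ in $q$. Convexity of $g_0+\nu(q-R)$ requires $(\nu-1)\mu^Te\ge\epsilon\mathbf 1^Te>0$, and hence $\nu>1$. But then this function is negative at $\bar x$. So (12) has no solution. $\square$

**Corollary 3.1.** *Let Assumption 2 hold, and let the components of $F$ be linearly independent modulo affine functions. Suppose that on no line is $F$ a polynomial of degree at most two. If the equivalence in Theorem 3.1 (i) or (ii) holds, then $N\le n/m$.*

*Proof.* We must have $U_0=\{0\}$, so $e_1,\dots,e_p$ generate $C$, and $pm\le n$. By independence, $K$ is pointed, so $C$ spans $\mathbb R^N$. Hence $N\le p$. $\square$

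**Example 3.1.** Take the balls $\sum_i|a_i|^s\le R$ as uncertainty sets, with $s>1$ and $s\ne2$. The separable rules of [3] use the $n$ nonlinear functions $|a_i|^s$. By Corollary 3.1 this family is maximal: after adding any convex function outside $V$, system (12) is inexact for some constraint on one of these balls. For $s=2$, in contrast, all quadratic rules are allowed.

**Example 3.2.** Theorem 3.1 also permits overlapping blocks. Let $a=(a_{[0]},a_1,\dots,a_p,z)$ with $p\ge1$, where $z$ is a vector of common factors, and let

$$\mathcal A=\Big\{a\ \Big|\ \|a_{[0]}\|^2+\sum_{j=1}^p(a_j^2+\|z\|^2)^2\le1\Big\}.$$

Let $F$ consist of the functions $(a_j^2+\|z\|^2)^2$ and of convex forms that make up a basis of the quadratic forms in $a_{[0]}$. Up to a linear isomorphism, $C$ is the product of an orthant and a semidefinite cone, and condition (iii) of Theorem 2.4 holds with $m=1$. So (12) is an exact robust counterpart for these rules.
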